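# A Short Convergence Proof for Pursuit Rate Assignment with Moving-Window Estimates

Claude

*Autonomous unpublished manuscript*

***Abstract*— A short proof is given of the optimality theorem of Haleem and Chandramouli [1] for rate assignment by pursuit learning. The channel is stationary with a unique best rate, the bias is positive, and the estimation window is sufficiently long. At each time $n\ge n_0+N$, the best rate then has its largest possible selection probability with any prescribed confidence. Neither $n_0$ nor the window length depends on the resolution parameter $N$. The proof counts wrong decisions, and its only outside ingredient is Hoeffding's inequality. It gives an explicit $n_0$ and a failure bound that is exponentially small in the window length. A two-rate example shows that the conditions on the bias and the window cannot be dropped.**

***Index Terms*— pursuit learning, rate assignment, moving window, finite-time bound.**

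## I. Introduction

RATE assignment from ACK/NACK feedback lets a wireless transmitter adapt to its channel without measuring it. Haleem and Chandramouli [1] obtained such a scheme from the discretized pursuit automaton of Oommen and Lanctôt [2]; see also [3] and [4]. The scheme estimates the throughput of each rate from its last $M$ uses and moves probability toward the apparent best rate in steps of $1/N$. Every selection probability is kept at or above a bias $B$. The main result, Theorem 3 of [1], is that the scheme is optimal in a stationary channel.

The argument in [1] passes through two preliminary theorems and a corollary. It then assumes that a correct decision at one time is followed by correct decisions at all later times. Martin and Tilak [5] identified this gap in [2] and related work, and treated continuous pursuit with vanishing step sizes. Zhang *et al.* treated absorbing continuous pursuit [6] and discretized pursuit [7] by submartingale methods. These repairs concern estimates built from the whole history, for which wrong decisions can be shown to stop with high probability. With a moving window they may recur forever, as section IV shows. We know of no earlier proof of the theorem that allows for this.

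The proof given here needs only that wrong decisions be rare. If the probability vector is not optimal at time $n$, then more than a fraction $B$ of the decisions in some interval ending at $n$ were wrong. A union bound shows that this is unlikely, and the bound is a geometric series. No martingale convergence, limit theorem, or result of [1]–[7] is used.

The individual devices are standard. Looking back to the last visit to a barrier comes from queueing theory [8]. Splitting time into residue classes appears in Hoeffding's treatment of dependent sums [9]. Hoeffding's inequality and a generating-function bound on selection counts are used for pursuit learning in [5]. Drawing the feedback in advance is the reward-stack model of bandit theory [10].

Section II fixes the model and section III contains the proof. Section IV examines the hypotheses through an example, and section V concludes.

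## II. Channel Model and Rate Selection

There are $r\ge2$ positive rates $R_1,\dots,R_r$, and one frame is sent in each slot $n=0,1,\dots$. The channel is *stationary*: whatever the past, a frame sent at rate $R_i$ is acknowledged with a fixed probability $q_i$. As in [1], the throughput $D_i=R_iq_i$ is assumed to have a unique maximizer $m$. Put

$$h=D_m-\max_{i\ne m}D_i,\qquad c=\frac{h^2}{2\max_i R_i^2}.$$

Since $0<h\le R_m$, we have $0<c\le 1/2$.

The parameters of the algorithm are an integer window length $M\ge1$, a resolution $N\ge1$, and a bias $0<B\le1/r$. The upper limit on $B$ only says that all $r$ probabilities can be at least $B$.

### A. The algorithm

Start from $p_i(0)=1/r$ for all $i$. In slot $n$:

1) Draw a rate according to $p(n)$, send a frame, and record 1 for an ACK or 0 for a NACK.
2) If some rate has been used fewer than $M$ times, keep $p(n+1)=p(n)$ and end the slot.
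3) Let $\hat D_i(n)$ be $R_i$ times the mean of the last $M$ bits recorded for $R_i$. Let $\hat m(n)$ maximize $\hat D_i(n)$, with ties broken arbitrarily.
4) Set

$$p_i(n+1)=\max\{p_i(n)-1/N,\;B\},\qquad i\ne\hat m(n), \tag{1}$$

and give the remaining probability to $\hat m(n)$.

## III. Convergence of the rate assignment algorithm

Call slot $n$ *correct* if it makes an update with $\hat m(n)=m$. Every other slot, including one that ends at step 2, is an *error*. Theorem 1 shows that failure requires many errors, Theorem 2 bounds the chance of one error, and Theorem 3 combines the two.

### A. Motion of the probability vector

An update takes between $0$ and $1/N$ from each of $r-1$ components, never taking one below $B$, and adds the total to the remaining component. Hence, by induction,

$$B\le p_i(n)\le1-(r-1)B,\qquad p_i(n+1)\le p_i(n)+\frac{r-1}{N}. \tag{2}$$

*Theorem 1:* Let $T\ge0$ be an integer and let $n\ge T+N$. If $p_m(n)\ne1-(r-1)B$, then for some $s$ with $T\le s<n$, more than $B(n-s)$ of the slots $s,\dots,n-1$ are errors.

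*Proof:* Some $i\ne m$ has $p_i(n)>B$. Let $s$ be the last time in $[T,n]$ with $p_i(s)=B$, or let $s=T$ if there is none. Put $k=n-s\ge1$. Either $p_i(s)=B$ or $k\ge N$, so in both cases (2) gives

$$p_i(s)-B\le(1-rB)\,k/N.$$

Suppose that $j$ of the slots $s,\dots,n-1$ are errors. Each of them raises $p_i$ by at most $(r-1)/N$. Each of the other $k-j$ lowers $p_i$ by exactly $1/N$, because $p_i>B$ at times $s+1,\dots,n$. Therefore

$$0<N\,(p_i(n)-B)\le(1-rB)k+(r-1)j-(k-j)=r(j-Bk).$$

Thus $j>Bk$. ■

### B. Finite-time theorems

Hoeffding's inequality [9] states that the mean of $M$ independent Bernoulli($q$) bits differs from $q$ by $x>0$ or more with probability at most $2e^{-2Mx^2}$. Let $\mathcal H_t$ denote the history through slot $t$, and fix

$$T=\lceil 4M/B\rceil,\qquad \varepsilon=3rTe^{-cM}.$$

*Theorem 2:* For all $N\ge1$ and $t\ge T$,

$$\Pr\{\text{slot }t\text{ is an error}\mid\mathcal H_{t-T}\}\le\varepsilon .$$

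*Proof:* Condition on $\mathcal H_{t-T}$ throughout. Let $Y_i$ count the uses of $R_i$ in the $T$ slots $t-T+1,\dots,t$. Each slot uses $R_i$ with probability at least $B$ given its past, so $E[2^{-Y_i}]\le(1-B/2)^T\le e^{-2M}$. Hence

$$\Pr\{Y_i\le M\}\le2^Me^{-2M}\le e^{-M}.$$

Generate the feedback for these slots as follows. For each $i$, draw in advance a list of $T$ independent Bernoulli($q_i$) bits, and read the next bit whenever $R_i$ is used. This does not change the law of the process. The list has at most $T$ blocks of $M$ consecutive bits. By Hoeffding's inequality, the probability that the mean of some block differs from $q_i$ by $h/(2R_i)$ or more is at most $2Te^{-cM}$.

Outside an event of probability at most $r(e^{-M}+2Te^{-cM})\le\varepsilon$, neither exception occurs for any $i$. Slot $t$ then makes an update, and the window of each rate is a block of its list. Thus $|\hat D_i(t)-D_i|<h/2$ for all $i$, which forces $\hat m(t)=m$. ■

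*Theorem 3:* Consider a stationary channel with a unique best rate, and let $0<B\le1/r$ and $\delta>0$. For every sufficiently large $M$, the time $n_0=\lceil4M/B\rceil$ satisfies

$$\Pr\{p_m(n)=1-(r-1)B\}>1-\delta\quad\text{for all }N\ge1\text{ and }n\ge n_0+N. \tag{3}$$

More precisely, for all $M\ge1$, $N\ge1$ and $n\ge n_0+N$,

$$\Pr\{p_m(n)\ne1-(r-1)B\}\le\frac{18\,r\,n_0^2}{B}\,e^{-cM}. \tag{4}$$

*Proof:* Note that $n_0=T$. Suppose that $p_m(n)\ne1-(r-1)B$, and split the slots $s,\dots,n-1$ of Theorem 1 into residue classes modulo $T$. In some class, more than a fraction $B$ of these slots are errors. So for some $j\ge1$ there are $j$ errors, all at times at least $T$, among the last $\lfloor j/B\rfloor$ slots before $n$ in one class.

For a given $j$, the number of choices of the class and the $j$ slots is at most

$$T\,\frac{(j/B)^j}{j!}\le T(e/B)^j.$$

The slots of any fixed choice are at least $T$ apart. Applying Theorem 2 to them from the latest to the earliest shows that they are all errors with probability at most $\varepsilon^j$. If $e\varepsilon/B\le1/2$, it follows that

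$$\Pr\{p_m(n)\ne1-(r-1)B\}\le T\sum_{j\ge1}\Big(\frac{e\varepsilon}{B}\Big)^j\le\frac{6T\varepsilon}{B}.$$

Otherwise $6T\varepsilon/B>1$, and this bound on the probability is trivial. This proves (4). Its right side does not involve $N$ or $n$, and it tends to zero as $M\to\infty$, which gives (3). ■

## IV. Results for a Two-Rate Channel

Statement (3) is the conclusion of [1, Theorem 3], with the same exact value of $p_m$, the same time $n_0+N$, and one $n_0$ for all $N$. The wording there leaves two conditions to the context. The long window enters through Theorem 2 of [1], and the positive bias is introduced in section II of [1] to prevent absorption. The following example, which is not needed for the proof, shows that the theorem is false without either of them.

Take $r=2$, $N=1$, $0\le B<1/2$, and

$$(R_1,q_1)=(\pi,\tfrac12),\qquad(R_2,q_2)=(1,1).$$

Then $m=1$, the estimate $\hat D_2$ always equals 1, and there are no ties. Let $w\in\{0,1\}^M$ be the current window of $R_1$, and call $w$ *bad* if its mean is below $1/\pi$. The fraction $\theta$ of bad words satisfies $2^{-M}\le\theta<1$.

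Updates begin at an almost surely finite time. From then on $p_1=a(w)$, where $a(w)=B$ for bad $w$ and $a(w)=1-B$ otherwise. Thus $w$ is a Markov chain that shifts in a fair bit with probability $a(w)$ and otherwise stays fixed.

For $B>0$ the chain is irreducible and aperiodic, so errors occur infinitely often almost surely. Shifting in a fair bit preserves the uniform distribution, so the stationary distribution is proportional to $1/a(w)$. Therefore

$$\lim_{n\to\infty}\Pr\{p_1(n)\ne1-B\}=\frac{\theta(1-B)}{\theta(1-B)+(1-\theta)B}. \tag{5}$$

If (3) holds with $\delta\le1/2$, then (5) gives

$$\frac{2^{-M}}{2B}\le\frac{\theta(1-B)}{(1-\theta)B}\le2\delta,\qquad\text{so}\qquad M\ge\log_2\frac1{4\delta B}.$$

Hence $M$ must depend on both $\delta$ and $B$. Conversely, $n_0\le5M/B$, so the right side of (4) is at most $450\,rM^2B^{-3}e^{-cM}$. A window of length $O(\log(1/(\delta B)))$ therefore suffices for each fixed channel, and the example shows that this order cannot be improved in general.

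For $B=0$ the bad words are absorbing. From any word, a bad word is reached within $M$ slots with probability at least $2^{-M}$. Thus $p_1(n)$ is eventually zero almost surely, and (3) fails for every $M$, every $n_0$ and every $\delta<1$.

## V. Conclusions

The optimality theorem of [1] follows from one deterministic inequality, one conditional error estimate, and a geometric series. It holds in every stationary channel with a unique best rate, provided the bias is positive and the window is long enough. The argument allows wrong decisions to recur, is uniform in $N$, and gives $n_0=\lceil4M/B\rceil$.
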